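# The Longest Positive Braid That a Large Robot Team Can Execute

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how long a braid $N$ planar robots can execute in time $T$, up to braid equivalence, when they move with speed at most $v$ and stay at least $\delta$ apart. For positive braids, in which all crossings have the same handedness, the answer is $(\kappa+o(1))N^{3/2}vT/\delta$ with $\kappa=\frac23\big(2/(\sqrt3\,\pi)\big)^{1/2}\approx0.4042$. This holds as $N\to\infty$, in a rectangle with room for the team to gather into a disk, when $T$ is long compared with the time needed to cross the rectangle. The constant is attained by close-packed concentric platforms turning at different rates. The upper bound rests on a new isoperimetric inequality: among bounded planar sets of given area, the disk maximizes the integral over the set of every continuous subharmonic function of its Cauchy transform. For arbitrary braids we prove a length bound that is asymptotically $4/\pi$ times larger. We also show that $O(\sqrt N\,vT/\delta+N)$ rounds of neighbor exchanges reproduce any executable braid, and that this order is optimal in the regime above.

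## I. Introduction

Braids record how moving agents wind around one another while forgetting their exact paths. They are used to specify interaction patterns for robot teams [1], [2], to distinguish solutions in multi-agent path planning [3], and to keep tethers from tangling [4]. They also describe the action of stirring rods on a fluid [5] and the collective rotation of active particles [6]. In each setting the agents have a size and a limited speed, so only a limited amount of braiding fits into a given time.

Diaz-Mercado and Egerstedt [1] formalized this limitation as the *mixing limit*, the largest $M$ such that a team can safely execute *every* braid string of length $M$. Their robots return to a column of prescribed braid points after each step. In their main controller, a step consists of disjoint exchanges of neighbors in the column.

In this paper we ask the complementary question. How long is the *longest* string that the team can execute, if it is free to leave the column and need only produce the right element of the braid group? We call this length, taken over positive strings, the *mixing capacity* $K^\star$. As in [1], the team crosses a rectangle of length $\ell$ and height $h\ge(N-1)\delta$. We prove that if $\ell\ge2\delta\sqrt N$, then

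$$
K^\star=(\kappa+o(1))\,N^{3/2}\,\frac{vT}{\delta},\qquad \kappa=\frac23\sqrt{\frac{2}{\sqrt3\,\pi}},\tag{1}
$$

as $N\to\infty$ and $vT/(h+\ell)\to\infty$. Neighbor exchanges between braid points yield at most $NvT/(2\delta)$ crossings, so they lose a factor of order $\sqrt N$. We also prove that a motion close to (1) must keep most of the team in a close-packed disk for most of the time.

The paper is organized as follows. Section II reviews earlier work and expresses the length of a positive string through winding angles. Section III proves the isoperimetric inequality and derives the upper bound in (1). Section IV gives a hybrid controller that attains it. Section V treats braids with crossings of both signs, and bounds the number of steps needed to replay a free motion in a column.

## II. Braids and Speed Limits

The estimates of the mixing limit in [1] are derived from particular controllers. Finn and Thiffeault [5] also count a round of simultaneous neighbor exchanges as one operation, and optimize topological entropy per operation. Wang and Berx [6] study the signed crossing count of active particles numerically. Demaine *et al.* [7] bound the time that disks need to reach given targets, with no requirement on the braid.

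Bounding a braid by the total turning of the segments that join pairs of particles is a known idea. It was used by Berger [8] for magnetic fields, and by Gambaudo and Lagrange [9] and Brandenbursky [10] for area-preserving flows. Applied to separated robots, it readily gives an upper bound of order $N^{3/2}vT/\delta$. Finding the constant requires optimizing over all shapes that the team may take, and this is a problem about the $L^1$ norm of a Cauchy transform.

The sharp $L^\infty$ bound for that transform is due to Ahlfors and Beurling [11]. The sharp $L^2$ bound was conjectured by Fleeman and Khavinson and recently proved, together with a version in every dimension, by Wang and Zhang [12]. In our argument these two bounds would give the constants $\frac32\kappa$ and $\frac{3}{2\sqrt2}\kappa$, respectively. Theorem 1 below uses a different method to prove the sharp planar bound for every exponent.

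### A. Braid Strings

Consider a motion of $N$ distinct points whose ordinates are distinct at its beginning and at its end. Rank the points from bottom to top. After a small perturbation, the ranking changes by one exchange of neighbors at a time. When ranks $k$ and $k+1$ are exchanged, write $\sigma_k$ if the rising point passes on the right and $\sigma_k^{-1}$ otherwise. The resulting element of the braid group is the *braid of the motion*. It is multiplicative under concatenation and invariant under homotopies through such motions.

The *writhe* $\operatorname{Wr}$ of a braid is the sum of the exponents in any string representing it. A string is *positive* if it uses only $\sigma_1,\dots,\sigma_{N-1}$, and a braid is positive if it has such a string. These are the generators listed in [1], apart from the idle one, and the string run in the experiments there is positive. The length of a positive string equals its writhe, so none of its crossings can be cancelled. We count crossings of strands, and the two robots involved need not be near each other.

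A *pairwise step* is a product of letters $\sigma_k^{\pm1}$ whose indices differ pairwise by at least two, as in Restriction 1 of [1]. The *depth* of a braid is the least number of pairwise steps with that product.

One rigid counterclockwise turn of the whole team produces the full twist $\Delta^2=(\sigma_1\cdots\sigma_{N-1})^N$. We use two standard facts [13]. First, $\Delta^2$ commutes with every braid. Second, if $\gamma$ is a positive string in which any two strands cross at most once, then $\Delta^2\gamma^{-1}$ is positive.

### B. Crossings as Winding Angles

Identify the plane with $\mathbb C$. Let robot $j$ have position $y_j$ and velocity $u_j=\dot y_j$, and let $\theta_{ij}$ be a continuous argument of $y_i-y_j$. Robots $i$ and $j$ cross when $\theta_{ij}$ passes a multiple of $\pi$, and the crossing is positive when $\theta_{ij}$ increases. Thus, for a closed motion or a motion between two vertical columns,

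$$
\operatorname{Wr}=\frac1\pi\int_0^T\sum_{i<j}\dot\theta_{ij}\,dt,\qquad 
\dot\theta_{ij}=\operatorname{Im}\frac{u_i-u_j}{y_i-y_j}.\tag{2}
$$

Collecting the terms that contain $u_i$ gives

$$
|\operatorname{Wr}|\le\frac1\pi\int_0^T\sum_i|u_i|\,|F_i|\,dt,\qquad F_i=\sum_{j\ne i}\frac1{y_i-y_j}.\tag{3}
$$

Throughout, $C$ and the constants implied by $O(\cdot)$ are absolute, and $C$ may change from line to line. We write $dA$ for area measure, $|B|$ for the area of a set $B$, and $D_r$ for the open disk of radius $r$ about the origin.

## III. Bounding the Mixing Capacity

We consider $N\ge2$ robots with single integrator dynamics. We always assume $h\ge(N-1)\delta$ and $vT\ge\ell$, which are needed for the following definition to have examples.

**Definition III.1 (Admissible Trajectory).** A Lipschitz trajectory $y_1,\dots,y_N:[0,T]\to[0,\ell]\times[0,h]$ is *admissible* if $|u_j|\le v$ almost everywhere, $|y_i-y_j|\ge\delta$ for $i\neq j$ at all times, and it carries the points $(0,(j-1)h/(N-1))$ to the points $(\ell,(j-1)h/(N-1))$ in some order. It *executes* every string that represents its braid. ◇

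**Definition III.2 (Mixing Capacity).** The *mixing capacity* $K^\star$ is the greatest length of a positive string executed by an admissible trajectory. ◇

For comparison, suppose that the team visits a column of braid points after every pairwise step. Each letter then displaces two robots vertically by at least $\delta$. The team travels at most $NvT$ in total, so the string has at most $NvT/(2\delta)$ letters.

By (3), bounding $K^\star$ calls for a bound on $\sum_i|F_i|$ over all separated configurations. We solve the continuous version of this problem first.

### A. An Isoperimetric Inequality

A *density of radius* $R>0$ is a measurable function $\rho:\mathbb C\to[0,1]$ with compact support and $\int\rho\,dA=\pi R^2$. Its Cauchy transform is

$$
f(z)=\frac1\pi\int\frac{\rho(\zeta)}{z-\zeta}\,dA(\zeta).
$$

The function $f$ is continuous, decays like $1/|z|$, and satisfies $\bar\partial f=\rho$. If $\rho$ is the indicator of a disk with center $c$, then $f(z)=\overline{z-c}$ inside the disk and $f(z)=R^2/(z-c)$ outside it.

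The idea is to study the distribution of the *values* of $f$, and to compare its logarithmic potential with that of a uniform disk. The tools have precedents. The Jacobian estimate in Step 1 resembles Cabré's proof of the isoperimetric inequality [14]. The identity in Step 2 is a relative of the quadratic identity for Cauchy transforms used in [15]. Comparing potentials to obtain inequalities for subharmonic functions is standard for quadrature domains [16], and Step 3 is the argument behind Kato's inequality [17].

**Theorem 1.** *Let $\rho$ be a density of radius $R$ with Cauchy transform $f$. For every continuous subharmonic function $\psi:\mathbb C\to\mathbb R$,*

$$
\int\psi(f)\,\rho\,dA\le\int_{D_R}\psi\,dA.\tag{4}
$$

*Equality holds when $\rho$ is the indicator of a disk.*

*Proof:* The equality follows from the formula for a disk. For the inequality we may assume that $\rho$, $f$ and $\psi$ are smooth. Indeed, mollification preserves the hypotheses, and the mollified functions converge to $\rho$ in $L^1$, to $f$ uniformly, and to $\psi$ locally uniformly.

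Let $E=f(\mathbb C)\cup\{0\}$, which is compact. Let $\nu$ be the image of the measure $\rho\,dA$ under $f$. It is supported in $E$, and the left side of (4) is $\int\psi\,d\nu$.

*Step 1: $\nu$ dominates area measure on $E$.* The Jacobian of $f$ satisfies

$$
J=|\partial f|^2-|\bar\partial f|^2\ge-\rho^2\ge-\rho .
$$

Let $w\in E\setminus\{0\}$ be a regular value of $f$. Its preimage is finite and nonempty. We have $|f|<|w|$ on and outside a large circle, so the degree of $f$ at $w$ is zero. The signs of $J$ at the preimages therefore sum to zero, and $J<0$ at one of them. By Sard's theorem and the area formula, every Borel set $B\subset E$ satisfies

$$
|B|\le\int_{f^{-1}(B)\cap\{J<0\}}|J|\,dA\le\int_{f^{-1}(B)}\rho\,dA=\nu(B).
$$

*Step 2: outside $E$, the potential of $\nu$ is that of a point mass.* Fix $a\notin E$. The function $1-f/a$ has no zeros and tends to $1$ at infinity. Since the plane is simply connected, it has a smooth logarithm $g$, which we can choose to tend to $0$ at infinity. Then $\bar\partial g=\rho/(f-a)$, so

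$$
G=(f-a)g-f\qquad\text{satisfies}\qquad\bar\partial G=\rho g .
$$

Near infinity $g=-f/a-f^2/(2a^2)-\cdots$, so the term of $G$ that is linear in $f$ cancels and $G$ decays like $|z|^{-2}$. Stokes' theorem gives $\int\rho g\,dA=0$. Taking real parts,

$$
\int\log|w-a|\,d\nu(w)=\pi R^2\log|a|,\qquad a\notin E.\tag{5}
$$

*Step 3: comparison of potentials.* Define the locally integrable function

$$
W(a)=\int\log|w-a|\,d\nu(w)-\int_{D_R}\log|w-a|\,dA(w).
$$

By the mean value inequality, the second integral is at least $\pi R^2\log|a|$, with equality for $|a|\ge R$. Hence (5) shows that $W\le0$ on the complement $E^c$ and that $W$ has compact support. By Step 1, in the sense of distributions,

$$
\nabla^2W=2\pi(\nu-\mathbf 1_{D_R})\ge-2\pi\,\mathbf 1_{E^c}.
$$

We claim that $W\le0$ almost everywhere. Choose a smooth, convex, nondecreasing function $\chi$ with bounded derivative that vanishes exactly on $(-\infty,0]$. With a subscript $\varepsilon$ denoting mollification,

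$$
\nabla^2\chi(W_\varepsilon)\ge\chi'(W_\varepsilon)\nabla^2W_\varepsilon\ge-2\pi\,\chi'(W_\varepsilon)\,(\mathbf 1_{E^c})_\varepsilon .
$$

Take $L$ so large that $D_L$ contains the supports of all $W_\varepsilon$ with $\varepsilon\le1$. Multiplying by $L^2-|a|^2$ and integrating by parts gives

$$
4\int\chi(W_\varepsilon)\,dA\le2\pi L^2\int_{D_L}\chi'(W_\varepsilon)\,(\mathbf 1_{E^c})_\varepsilon\,dA .
$$

The integrand on the right is bounded and tends almost everywhere to $\chi'(W)\mathbf 1_{E^c}=0$. By Fatou's lemma, $\int\chi(W)\,dA=0$, which proves the claim.

*Step 4: conclusion.* Since $W$ has compact support and $\nabla^2\psi\ge0$,

$$
\int\psi\,d\nu-\int_{D_R}\psi\,dA=\frac1{2\pi}\int W\,\nabla^2\psi\,dA\le0 .\qquad\blacksquare
$$

The choice $\psi(w)=|w|^q$ gives the sharp bounds

$$
\int|f|^q\rho\,dA\le\frac{2\pi}{q+2}R^{q+2},\qquad q>0.\tag{6}
$$

The case $q=2$ is the planar inequality of [12]. A bound on speed calls for $q=1$, for which we also record a stability estimate. Its first half is a quantitative form of the proof of the Ahlfors–Beurling inequality.

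**Lemma 1.** *Let $\rho$ be a density of radius $R$, and let $\alpha$ be the infimum of $\|\rho-\mathbf 1_B\|_{L^1}/(\pi R^2)$ over disks $B$ of radius $R$. Then*

$$
\int|f|\rho\,dA\le\frac{2\pi}3R^3\left(1-\frac{\alpha^6}{2\cdot40^3}\right).
$$

*Proof:* Let $s=\max|f|>0$. After a rigid motion of $\rho$, we have $s=-f(0)=\frac1\pi\int\rho\operatorname{Re}(1/\zeta)\,dA$. The set $B=\{\operatorname{Re}(1/\zeta)>1/(2R)\}$ is a disk of radius $R$, and $\frac1\pi\int_B\operatorname{Re}(1/\zeta)\,dA=R$. Since $\rho$ and $\mathbf 1_B$ have equal mass,

$$
\pi(R-s)=\int|\mathbf 1_B-\rho|\,\Big|\operatorname{Re}\frac1\zeta-\frac1{2R}\Big|\,dA .
$$

For $0\le t\le1/5$, the last factor is at most $t/(2R)$ on a set of area $\pi R^2\big((1-t)^{-2}-(1+t)^{-2}\big)\le5t\pi R^2$. As $\alpha\le2$, we may take $t=\alpha/10$, and obtain $R-s\ge\alpha^2R/40$.

Now let $\psi(w)=|w|$ for $|w|\le s$ and $\psi(w)=s+s\log(|w|/s)$ for $|w|\ge s$. This is a convex increasing function of $\log|w|$, so it is subharmonic. For $|w|=r\ge s$ we have $r-\psi(w)=\int_s^r(1-s/t)\,dt\ge(r-s)^2/(2r)$. Since $\psi(f)=|f|$, Theorem 1 gives

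$$
\int|f|\rho\,dA\le\frac{2\pi}3R^3-\frac\pi3(R-s)^3 ,
$$

and the lemma follows. ∎

### B. From Densities to Robots

We will spread each robot over a cell at least as large as its share of a triangular lattice. For the rest of the paper, set

$$
a_0=\frac{\sqrt3}2\delta^2,\qquad R=\sqrt{\frac{Na_0}\pi}\approx0.525\,\delta\sqrt N,
\qquad\text{so that}\qquad\frac{2N^2}{3\pi R}=\frac{\kappa N^{3/2}}\delta.\tag{7}
$$

Given positions at mutual distances at least $\delta$, let $P_j$ consist of the points at distance less than $\delta/\sqrt3$ from $y_j$ that are strictly closer to $y_j$ than to any other robot. These cells are disjoint. The area bound below is classical in the theory of disk packings (see [18]), and we include its short proof.

**Lemma 2.** *Every cell satisfies $|P_j|\ge a_0$. With $c_{ij}=1/(y_i-y_j)$ for $i\ne j$ and $c_{ii}=0$, every $z\in P_i$ satisfies*

$$
\sum_j\frac1{|P_j|}\int_{P_j}\Big|\frac1{z-\zeta}-c_{ij}\Big|\,dA(\zeta)\le\frac{C\log N}\delta.\tag{8}
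$$

*Proof:* The cell $P_j$ is a disk with some caps cut off by perpendicular bisectors. A point in two caps would be at distance less than $\delta/\sqrt3$ from three robots. Two of them would subtend an angle of at most $2\pi/3$ at that point, and so would be less than $\delta$ apart. Hence the caps are disjoint.

Each bisector is at least $\delta/2$ from $y_j$, so its cap subtends an angle $\varphi\le\pi/3$ at $y_j$. The corresponding sector keeps the fraction $(\sin\varphi)/\varphi\ge3\sqrt3/(2\pi)$ of its area. Thus $|P_j|\ge\frac{3\sqrt3}{2\pi}\cdot\frac{\pi\delta^2}3=a_0$.

In (8), there are $O(1)$ indices with $|y_i-y_j|\le3\delta$, and each contributes $O(1/\delta)$. Every other index contributes $O(\delta/|y_i-y_j|^2)$. By comparing areas, the $n$th nearest robot to $y_i$ is at distance at least $\delta\sqrt n/C$. Summing over $n$ proves (8). ∎

**Theorem 2.** *The braid of every admissible trajectory satisfies*

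$$
|\operatorname{Wr}|\le\min\Big\{\frac4{3\pi},\ \kappa+\frac{C\log N}{\sqrt N}\Big\}\,N^{3/2}\,\frac{vT}\delta,\tag{9}
$$

*and hence $K^\star$ obeys the same bound. Moreover, let $\eta(t)$ be the least fraction of the robots that lie outside a closed disk of radius $R+\delta$ at time $t$. If $|\operatorname{Wr}|\ge(1-\varepsilon)\kappa N^{3/2}vT/\delta$ for some $\varepsilon\ge0$, then*

$$
\frac1T\int_0^T\eta(t)^6\,dt\le C\Big(\varepsilon+\frac{\log N}{\sqrt N}\Big).\tag{10}
$$

*Proof:* Fix a time. First let $\rho$ be the indicator of the union of the disks of radius $r=\delta/2$ about the robots, a density of radius $r\sqrt N$. On the disk about $y_i$,

$$
f(z)=\overline{z-y_i}+r^2\sum_{j\ne i}\frac1{z-y_j},
$$

and the mean of this function over that disk is $r^2F_i$. By (6), $\pi r^4\sum_i|F_i|\le\frac{2\pi}3r^3N^{3/2}$, that is, $\sum_i|F_i|\le4N^{3/2}/(3\delta)$. With (3), this gives the first bound in (9).

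Next take

$$
\rho=\sum_j\frac{a_0}{|P_j|}\mathbf 1_{P_j}.\tag{11}
$$

By Lemma 2, this is a density of radius $R$, and $|F_i-\pi f(z)/a_0|\le C(\log N)/\delta$ for $z\in P_i$. Averaging over each cell and summing,

$$
\sum_i|F_i|\le\frac\pi{a_0^2}\int|f|\rho\,dA+\frac{CN\log N}\delta .
$$

If a robot is outside a disk of radius $R+\delta$, then its cell is outside the concentric disk of radius $R$. Therefore $\alpha\ge\eta$, and Lemma 1 gives

$$
\sum_i|F_i|\le\frac{2N^2}{3R}\Big(1-\frac{\eta^6}{2\cdot40^3}\Big)+\frac{CN\log N}\delta .
$$

Substituting into (3) and using (7) proves the second bound in (9), as well as (10). ∎

The constant $4/(3\pi)\approx0.4244$ is valid for every team size and exceeds $\kappa$ by about five percent. Theorem 2 allows the team to change shape, split and merge in any way, and it does not use the walls of the rectangle.

## IV. Attaining the Mixing Capacity

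The proof of Theorem 2 indicates what an optimal motion should look like. The robots should fill a disk at the density of the triangular lattice, and all of them should circle its center at full speed. These requirements conflict, because equal speeds at different radii shear the lattice. We reconcile them by confining the shear to a few thin gaps.

### A. Braid Controller: The Carousel Strategy

Assume that $N$ is large, $\ell\ge2\delta\sqrt N$, and $vT\ge3(h+\ell)$. Move the origin to the center of the rectangle. Take a triangular lattice of spacing $\delta$, oriented so that no two of its points have the same ordinate. Put $b=\delta N^{1/4}$, and for $m\ge1$ call the annulus

$$
(m-1)b+\delta\le|z|\le mb
$$

*platform* $m$. The *seats* $p_1,\dots,p_N$ are the $N$ lattice points on platforms that are nearest to the origin, in order of nondecreasing modulus. Let $m(j)$ be the platform of $p_j$, and let $\mu=m(N)$.

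With $T'=T-2(h+\ell)/v$, the controller passes through three modes.

1. **GATHER.** Assign the seats to the robots in order of ordinate. All robots move horizontally to the abscissae of their seats in time $\ell/v$, and then vertically to their seats in time $h/v$. Each move has constant velocity.
2. **SPIN.** For time $T'$, each platform $m\le\mu$ rotates rigidly and uniformly counterclockwise, making $k_m=\lfloor vT'/(2\pi mb)\rfloor$ full turns.
3. **DISPERSE.** The vertical move of GATHER is reversed. The robots then move horizontally to the right wall in time $\ell/v$.

**Lemma 3.** *For sufficiently large $N$, the seats satisfy*

$$
|p_j|=R\sqrt{j/N}+O(b),\tag{12}
$$

*we have $\mu b<\delta\sqrt N$, and the carousel trajectory is admissible.*

*Proof:* An open or closed disk of radius $r\le2R$ about the origin contains $Nr^2/R^2+O(r/\delta+1)$ lattice points. It meets $O(N^{1/4})$ of the gaps outside the platforms, and each of those gaps contains $O(r/\delta+1)$ lattice points. The number $n(r)$ of lattice points on platforms in the disk therefore satisfies $R^2n(r)/N=r^2+O(b(r+\delta))$, whence

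$$
R\sqrt{n(r)/N}=r+O(b).
$$

In particular $n(2R)>N$ for large $N$. Applying the estimate to the open and closed disks of radius $|p_j|$ gives (12). It follows that $\mu b\le R+O(b)<\delta\sqrt N\le\frac12\min(h,\ell)$, so the platforms in use fit in the rectangle.

The speed bound holds in every mode by construction. During horizontal moves, the ordinates differ by at least $\delta$. During vertical moves, each pair has a fixed horizontal gap, while its vertical gap varies linearly without changing sign. Its distance is thus at least the smaller of its two end values, both of which are at least $\delta$. During SPIN, distances on one platform are constant, and different platforms are at least $\delta$ apart. ∎

### B. The Braid of the Carousel

The projected trajectory may contain crossings of both signs, because the rim of a platform can overtake the inner edge of the next. The following lemma shows that all negative crossings cancel in the braid group.

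**Lemma 4.** *For sufficiently large $N$, the braid of the carousel trajectory is positive.*

*Proof:* GATHER and DISPERSE have no crossings. Let $\beta_m$ be the braid of one common turn of platforms $1,\dots,m$, with the others at rest. Then $\beta_\mu=\Delta^2$. The platform angles can be varied independently without collisions, so the braid of SPIN is

$$
\Delta^{2k_\mu}\prod_{m<\mu}\beta_m^{\,k_m-k_{m+1}},\tag{13}
$$

where all exponents are nonnegative.

We claim that $\Delta^4\beta_m^k$ is positive for $m<\mu$ and $k\ge0$. Let $D$ be the closed disk of radius $mb$ about the origin, and let $n$ be the number of seats in it. Consider the following auxiliary motion in the whole plane. Slide the robots outside $D$ horizontally away from the vertical axis, until they form a left group and a right group outside the vertical strip spanned by $D$. This creates no crossings. Next, raise the left group rigidly above $D$ and all other robots, producing a braid $\gamma_L$. Then do the same with the right group, producing $\gamma_R$.

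Both $\gamma_L^{-1}$ and $\gamma_R$ are positive strings in which any two strands cross at most once. The auxiliary motion avoids $D$, so it can be interchanged with a rotation inside $D$. At its end, the robots in $D$ are the lowest $n$, and all others are above $D$. Hence

$$
\Delta^4\beta_m^k=(\Delta^2\gamma_L)\,\gamma_R\,(\sigma_1\cdots\sigma_{n-1})^{nk}\,(\Delta^2\gamma_R^{-1})\,\gamma_L^{-1}.
$$

Every factor is positive by the facts in Section II-A, which proves the claim.

Consequently (13) is positive whenever $k_\mu\ge2\mu$. Lemma 3 gives $\mu<N^{1/4}$. Since $vT'\ge h\ge(N-1)\delta$, it also gives $k_\mu\ge(N-1)/(2\pi\sqrt N)-1$. The required inequality holds for large $N$. ∎

**Theorem 3.** *There is an absolute constant $N_0$ such that, if $N\ge N_0$, $\ell\ge2\delta\sqrt N$ and $vT\ge3(h+\ell)$, the carousel executes a positive string of length at least*

$$
\Big(\kappa-\frac C{N^{1/4}}-\frac{2(h+\ell)}{vT}\Big)N^{3/2}\,\frac{vT}\delta.\tag{14}
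$$

*Together with Theorem 2, this proves (1).*

*Proof:* By Lemmas 3 and 4, it remains to compute the writhe of SPIN. For $i<j$, the angle $\theta_{ij}$ increases by $2\pi k_{m(j)}$. This is clear if seats $i$ and $j$ share a platform. Otherwise, write $p_j-p_i=p_j(1-p_i/p_j)$ for the moving seats, and note that the second factor stays in the right half-plane. By (2),

$$
\operatorname{Wr}=2\sum_{j=1}^N(j-1)\,k_{m(j)} .
$$

By (12), $m(j)b\le R(\sqrt{j/N}+\varepsilon)$ with $\varepsilon=CN^{-1/4}$. We now use $x^2/(x+\varepsilon)\ge x-\varepsilon$ for $x\ge0$, together with $\sum_j\sqrt{j/N}\ge2N/3$ and $\sum_j\sqrt{N/j}\le2N$. These give

$$
\operatorname{Wr}\ge\frac{vT'}{\pi R}\sum_{j=1}^N\frac{j-1}{\sqrt{j/N}+\varepsilon}-N^2
\ge\frac{vT'N^2}{\pi R}\Big(\frac23-\varepsilon-\frac2N\Big)-N^2 .
$$

Finally, (7), the definition of $T'$, and $N^2\le N^{3/2}\ell/(2\delta)$ yield (14), since $2\kappa+\frac12<2$. ∎

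The separate platforms matter at leading order. A single rigid disk makes about $vT/(2\pi R)$ turns with $N(N-1)$ crossings each, which is asymptotically three quarters of the capacity.

## V. Executing Arbitrary Braids

When both signs are allowed, a complicated braid may have zero writhe. In this section we bound its length and its depth directly.

### A. Strings with Inverse Generators

The first bound combines the averaging over projections of [8]–[10] with Lemma 2 and an integration over lines. Integration over lines is also the main tool of [12].

**Theorem 4.** *Every admissible trajectory executes a string in $\sigma_1^{\pm1},\dots,\sigma_{N-1}^{\pm1}$ of length at most*

$$
\Big(\frac{4\kappa}\pi+\frac{C\log N}{\sqrt N}\Big)N^{3/2}\,\frac{vT}\delta .
$$

*Proof:* For $|\varphi|<\pi/2$, the shear $(x_1,x_2)\mapsto(x_1,x_2-x_1\tan\varphi)$ only translates the two end columns, so it preserves the braid. The sheared motion has a crossing when some original angle $\theta_{ij}$ equals $\varphi$ modulo $\pi$. Averaging over $\varphi$ shows that the braid has a string of length at most $\frac1\pi\int_0^T\sum_{i<j}|\dot\theta_{ij}|\,dt$. This argument applies directly to generic piecewise linear motions. It extends to our trajectory by approximation in $W^{1,1}$ with fixed endpoints.

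Fix a time, take $\rho$ from (11), and put $u(z)=u_j$ on $P_j$. By (2) and (8),

$$
\sum_{i<j}|\dot\theta_{ij}|\le\frac1{2a_0^2}\iint\frac{|u^\perp(z)-u^\perp(\zeta)|}{|z-\zeta|}\rho(z)\rho(\zeta)\,dA(z)\,dA(\zeta)+\frac{CvN\log N}\delta,
$$

where $u^\perp$ is the component normal to the line $\Gamma$ through $z$ and $\zeta$. We change variables by the formula $dA(z)\,dA(\zeta)=|z-\zeta|\,ds\,ds'\,d\Gamma$, where $s,s'$ are arclength coordinates on $\Gamma$ and $d\Gamma$ is the invariant measure on lines [19].

If $X$ and $X'$ are independent, identically distributed, and take values in $[-v,v]$, then

$$
\mathbb E|X-X'|=2\int_{-v}^v\Pr(X\le t)\Pr(X>t)\,dt\le v.
$$

Apply this on each line to $u^\perp$, with the normalized measure $\rho\,ds$. The double integral is then at most

$$
v\iint\frac{\rho(z)\rho(\zeta)}{|z-\zeta|}\,dA\,dA\le v\iint_{D_R\times D_R}\frac{dA\,dA}{|z-\zeta|}=\frac{16\pi}3vR^3 .
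$$

Here we used Riesz's rearrangement inequality, followed by the bathtub principle in each factor [20]. The leading term in the length bound is thus $8N^2vT/(3\pi^2R)$, which by (7) equals $(4\kappa/\pi)N^{3/2}vT/\delta$. ∎

### B. Replaying a Motion by Pairwise Steps

A pairwise step has at most $N/2$ letters, so the carousel needs on the order of $\sqrt N\,vT/\delta$ steps or more. We now show that no motion needs more than this order, apart from an additive $O(N)$. This does not follow from Theorem 4, because the letters must also be scheduled in parallel. We begin with vertical motions.

**Lemma 5.** *Suppose that every point keeps its abscissa during a motion, and that its initial and final ranks differ by at most an integer $d\ge1$. Then the braid has depth at most $8d$.*

*Proof:* Small constant horizontal shifts make the abscissae distinct without changing the braid. The ordinates can then vary freely without collisions, so all vertical motions with the given ends are homotopic. It suffices to realize the permutation in $8d$ rounds of disjoint exchanges of neighbors.

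Cut the ranks into consecutive blocks of size $4d$, allowing shorter blocks at the ends. Sort each block by final rank, which takes at most $4d$ rounds of odd–even transposition sort [21]. Repeat with the cuts shifted by $2d$.

To see that this sorts all points, fix $n$ and mark those with final rank at most $n$. All ranks up to $n-d$ are marked, and none above $n+d$ is. Sorting a block preserves this property. The at most $2d$ ranks in between lie in a single block in one of the two passes. From that pass on, the marked points occupy ranks $1,\dots,n$. Since $n$ was arbitrary, the points end in sorted order. ∎

To confine the robots to narrow strips, we let their clocks run differently at different places. The device is borrowed from trapezoidal decompositions of stencil computations [22] and from tent pitching for space-time meshes [23].

**Theorem 5.** *The braid of every admissible trajectory has depth at most $C(\sqrt N\,vT/\delta+N)$. If $N$ is sufficiently large, $\ell\ge2\delta\sqrt N$ and $vT\ge10(h+\ell)$, then the greatest depth of such a braid is $\Theta(\sqrt N\,vT/\delta)$.*

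*Proof:* Choose units with $v=\delta=1$, and put $\tau=\sqrt N$. Letting the robots rest at the end if necessary, divide time into $\lceil T/\tau\rceil$ intervals of length $\tau$. We replace the motion on each interval, say $[0,\tau]$, by a homotopic motion of depth $O(N)$. The homotopies take place in the whole plane.

*Changing the clocks.* Let $x_j=\operatorname{Re}y_j$. For a $\frac12$-Lipschitz function $\phi:\mathbb R\to[0,\tau]$, the function $t-\phi(x_j(t))$ increases with slope at least $\frac12$. It has a unique zero $t_j(\phi)\in[0,\tau]$, which depends continuously on $\phi$ in the uniform norm. Put $Y_j=y_j(t_j(\phi))$. Then $|t_i-t_j|\le\frac12|Y_i-Y_j|$, and so

$$
1\le|y_i(t_i)-y_j(t_i)|\le|Y_i-Y_j|+|t_i-t_j|\le\tfrac32|Y_i-Y_j| .
$$

Thus every $\phi$ gives a configuration with separation at least $2/3$. These functions form a convex set, so all paths from $\phi\equiv0$ to $\phi\equiv\tau$ give homotopic motions. The path of constant functions gives the original motion.

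Let $\phi_0(x)=\frac12\operatorname{dist}(x,4\tau\mathbb Z)$. We use a path with two stages, first $\min(s,\phi_0)$ and then $\max(s,\phi_0)$, with $s$ running from $0$ to $\tau$ in each. The clock of robot $j$ reads $\min(s,t_j(\phi_0))$ in the first stage and $\max(s,t_j(\phi_0))$ in the second. Its speed is therefore still at most $1$.

A robot whose clock advances in the first stage has $\phi_0(x_j)>0$ throughout that stage, so its abscissa avoids $4\tau\mathbb Z$. A robot whose clock advances in the second stage has $\phi_0(x_j)<\tau$ throughout that stage, so its abscissa avoids $2\tau+4\tau\mathbb Z$. In each stage, then, the plane is partitioned into half-open vertical strips of width $4\tau$, and no robot changes strips.

*Stacking the strips.* Fix a stage. Translate the motion in each strip vertically, by amounts so different that no horizontal band of height $1$ meets trajectories from two strips. Robots in different strips cannot collide. Hence the stage is homotopic to this translation, followed by the translated stage, followed by the reverse translation.

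In the translated stage, separation implies that each horizontal band of height $1$ contains $O(\tau)$ robots at any time. Cut this stage into $O(\tau)$ pieces of duration at most $1/10$. After an arbitrarily small vertical shear of the entire rebuilt motion, the ordinates are distinct at all of the finitely many junctions. By Lemma 5, each of the two translations has depth at most $8N$.

*Counting steps.* During one piece, each robot stays in the axis-parallel square of side $1/3$ centered at its initial position. These squares are disjoint, so the piece is homotopic to a horizontal motion followed by a vertical one. The horizontal motion has no crossings. Two robots can change order only if their initial ordinates differ by at most $1/3$, so every rank changes by $O(\tau)$. By Lemma 5, the piece has depth $O(\tau)$.

Each stage thus has depth $O(N+\tau^2)=O(N)$. Summing over the $2\lceil T/\tau\rceil$ stages proves the upper bound.

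Under the additional hypotheses, $N\le\sqrt N\,vT/\delta$, so the additive term can be dropped. By Theorem 3, the carousel has writhe at least $\frac1{10}N^{3/2}vT/\delta$. A pairwise step changes the writhe by at most $N/2$, so its depth is at least $\frac15\sqrt N\,vT/\delta$. ∎

A column of robots spaced $\delta$ apart needs time at least $\delta/v$ for a nontrivial pairwise step. It can perform any such step in time $\pi\delta/(2v)$, by turning each exchanged pair about its midpoint. In the regime of the second part of Theorem 5, replaying a free motion in such a column therefore costs a worst-case factor of exactly order $\sqrt N$ in time.

## VI. Conclusion

The mixing capacity measures the longest positive braid that a team can execute when it may leave the column between its initial and final positions. For a large team with enough room and time, it is asymptotic to $\kappa N^{3/2}vT/\delta$. The carousel attains this value, and every nearly optimal motion must spend most of its time gathered into a close-packed disk. The proof gives the sharp planar Ahlfors–Beurling inequality for every positive exponent. For braids of either sign, we determined the order of the largest number of pairwise steps that a free motion can require.

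Several questions remain open. With inverse generators allowed, Theorems 3 and 4 place the asymptotic constant for the greatest minimal string length between $\kappa$ and $4\kappa/\pi$, and we do not know its value. The relative error terms in $N$, of order $N^{-1/4}$ from below and $N^{-1/2}\log N$ from above, do not match. Finally, our upper bounds remain valid in a rectangle too narrow for the carousel, but we have not determined the capacity there.
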